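# Faster Failure Decay for Monte Carlo with User-Specified Relative Error

Claude

*Autonomous unpublished manuscript*

**Abstract** An estimate has user-specified relative error (USRE) when the distribution of its relative error is known in advance. Feng, Huber, and Ruan found the bias that makes the failure probability of the gamma USRE estimate decay fastest. This work gives exact USRE estimates with a strictly larger decay rate per expected sample for Bernoulli data, geometric data, and all iid data in $[0,1]$ with positive mean. Among USRE estimates that are nowhere asymptotically slower than the gamma estimate, the new rate is best possible at every distribution simultaneously. The method also handles a stationary probability of an unknown finite irreducible Markov chain, and the ratio estimated by the Tootsie Pop Algorithm, at the best rate for each limiting bias. For a Poisson mean or an exponential rate, the earlier rate cannot be improved. All rates are for a fixed tolerance as the failure probability goes to zero.

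## 1 Introduction

A Monte Carlo method produces data $X_1,X_2,\ldots$ whose law $P$ is an unknown member of a model $\mathcal P$, and the user wants a number $a=a(P)>0$. An estimate reads the data up to a stopping time $T$, may use random numbers of its own, and returns $\hat a$. Its cost is $\mathbb E T$. Fix $\varepsilon\in(0,1)$ throughout.

**Definition 1.** An estimate is an $(\varepsilon,\delta)$-*ras* (randomized approximation scheme) if $\mathbb P(|\hat a/a-1|>\varepsilon)<\delta$ for every $P\in\mathcal P$.

**Definition 2.** An estimate is *USRE* if $\hat a/a$ has the same distribution for every $P\in\mathcal P$.

*Example 1.* If $R\sim\mathsf{Gamma}(k,a)$, with shape $k$ and rate $a$, then every multiple of $1/R$ is USRE. Girshick, Rubin, and Sitgreaves [8] used this for Poisson processes, and Huber [11, 12] obtained such an $R$ from Bernoulli, geometric, and Poisson data. With $\mathsf{Bern}(a)$ data, flip until the $k$th head and add up one $\mathsf{Exp}(1)$ variable per flip. This takes $k/a$ flips on average.

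Call $c$ a *bias* if $1/(1+\varepsilon)<c<1/(1-\varepsilon)$, and put
$$u=\frac1{c(1+\varepsilon)},\qquad v=\frac1{c(1-\varepsilon)},\qquad \iota(t)=t-1-\ln t .$$
Then $u<1<v$, and $x/c$ has relative error at most $\varepsilon$ exactly when $a/x\in[u,v]$.

**Theorem 1 (Feng, Huber, and Ruan [7]).** *Let $c_*=2\varepsilon/[(1-\varepsilon^2)\ln((1+\varepsilon)/(1-\varepsilon))]$, with corresponding $u_*,v_*$. Then $\iota(u_*)$ and $\iota(v_*)$ have a common value $I=\varepsilon^2/2+11\varepsilon^4/36+\cdots$, and $(k-1)/(c_*R)$ fails with probability at most*
$$\sqrt{\frac{2}{\pi\varepsilon^2(k-1)}}\;e^{-(k-1)I}.$$

The exponent is exact by Cramér's theorem. So with $L=\ln(1/\delta)$, the cost is asymptotic to $L/(aI)$ for Bernoulli and Poisson data, and to $L/I$ for geometric and exponential data.

### 1.1 Models and their rates

Besides those four families, three models will be used.

*Example 2 (bounded data).* The data are iid from any $P$ on $[0,1]$ with mean $a>0$. Theorem 1 applies to the variables $\mathbb 1(U_i\le X_i)$, for independent uniform $U_i$, at cost asymptotic to $L/(aI)$.

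*Example 3 (Markov chain data).* The data are one trajectory, from an arbitrary starting state, of an unknown irreducible transition matrix $P$ on a known set $\{1,\dots,d\}$. Here $a=\pi(A)$, where $\pi$ is the stationary distribution and $A$ is a given nonempty proper subset.

*Example 4 (TPA data).* The data are iid $\mathsf{Pois}(\mu)$ with $\mu>0$, and $a=e^{-\mu}$. The Tootsie Pop Algorithm [14] produces such data when $a$ is the ratio of the measures of two nested sets.

Let $D(P\|Q)$ be the relative entropy per observation. For chains this is $\sum_{i,j}\pi_iP_{ij}\ln(P_{ij}/Q_{ij})$. Write $\operatorname{kl}(a,y)=D(\mathsf{Bern}(a)\|\mathsf{Bern}(y))$, taken to be infinite for $y>1$.

**Definition 3.** For $0<u\le1\le v$, let
$$K(P;u,v)=\inf\{D(P\|Q):Q\in\mathcal P,\ a(Q)\notin[ua,va]\}.$$
Write $K_c(P)$ for this value when $u$ and $v$ come from $c$.

Later work saves samples by giving up the USRE property. Huber [13] regains much of the factor $1-a$ for Bernoulli data with a two-stage form of inverse binomial sampling; the optimal constant for one-stage inverse sampling is in [17]. Confidence sequences give stopping rules that adapt to the distribution [2, 9, 20]. Infima of relative entropy are known to govern optimal confidence intervals at high confidence [5, 18]. In all of these methods the law of the error depends on $P$. The question here is which rates are possible when it must not.

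### 1.2 Main results

Set $\gamma=L^{-1/3}\ln L$, which goes to zero with $\delta$.

**Theorem 2.** *Fix a bias $c$. There are $\delta_0>0$ and $C$, depending only on $\varepsilon$ and $c$, such that for $\delta\le\delta_0$ there is a USRE $(\varepsilon,\delta)$-ras for bounded data with*
$$\mathbb ET\le\frac{L}{K(P;u+4\gamma,v-4\gamma)}+\frac{C\gamma L}{a}\qquad\text{for every }P.\tag{1}$$
*As $\delta\to0$, $\hat a/a\to1/c$ in probability and $\mathbb ET/L\to1/K_c(P)$. For $c=c_*$,*
$$\mathbb ET\le\frac{L}{\operatorname{kl}(a,u_*a)}+\frac{C\gamma L}{a}<(1-u_*a)\frac{L}{aI}+\frac{C\gamma L}{a}.\tag{2}$$
*For $\mathsf{Geo}(a)$ data, (2) holds with both bounds multiplied by $a$.*

The decay rate per sample for bounded data therefore rises from $aI$ to $K_{c_*}(P)$, which is strictly larger at every $P$. When $\varepsilon=0.1$, the rate is multiplied by about $1.10$, $1.88$, and $6.42$ for Bernoulli means $0.1$, $0.5$, and $0.9$. The next result shows in what sense this is optimal.

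**Theorem 3.** *In any of the models above, let $\hat a_j$ be a USRE $(\varepsilon,\delta_j)$-ras using $T_j$ samples, where $\delta_j\to0$ and $L_j=\ln(1/\delta_j)$.*

*(a) Suppose $a/\hat a_j$ converges in distribution to $\nu$, as it always does along a subsequence. Then for every $P$, with $1/0=\infty$,*
$$\liminf_j\frac{\mathbb ET_j}{L_j}\ge\int\frac{\nu(dc)}{K_c(P)}.$$

*(b) For Bernoulli, geometric, or bounded data, suppose that at every $P$ the value of $\limsup\mathbb ET_j/L_j$ is at most that of the estimate in Theorem 1. Then $\liminf\mathbb ET_j/L_j\ge1/K_{c_*}(P)$ at every $P$.*

*(c) For a Poisson mean or an exponential rate, $\liminf\mathbb ET_j/L_j$ is at least the value for the estimate in Theorem 1.*

The construction also works for some data that are dependent or unbounded.

**Theorem 4.** *Fix a bias $c$, and consider Markov chain or TPA data. For all $\delta$ below a threshold depending only on $\varepsilon$, $c$, and (for chains) $d$, there is a USRE $(\varepsilon,\delta)$-ras. As $\delta\to0$, it satisfies $\hat a/a\to1/c$ in probability and*
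$$\mathbb ET\le L/K_c(P)+O(\gamma L),$$
*where the implied constant may depend on $P$.*

By Theorem 3(a), the leading term is optimal for this limiting bias. No bound on the mixing time is required.

The constants have not been optimized, and no gain is claimed at a moderate level such as $\delta=0.01$. As in [7], only samples are counted. One rarely used step of the algorithm evaluates finite sums that can be very long.

Section 2 builds the estimate and proves Theorems 2 and 3. Section 3 treats the two applications in Theorem 4.

## 2 Checked estimates for minimizing the number of samples

The plan is to propose a cheap gamma estimate, check it on fresh data, and restart if the check fails. This pattern comes from the feedback code of Yamamoto and Itoh [22]. The output is USRE provided the chance of acceptance depends only on the relative error of the proposal. A slow check with this property is given first. It is then made fast without changing its acceptance probability at all.

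From here on $L$ is sufficiently large, and $C$ denotes a constant that may change from line to line. A quantity is *negligible* if it is $O(L^{-j})$ for every $j$. A *coin* is a variable made from the data that is $\mathsf{Bern}(a)$ given everything before it was started.

Let $k=\lceil\gamma L\rceil$ and $r=L^3$. One round runs as follows.

1. Use coins to draw $R\sim\mathsf{Gamma}(k,a)$, and propose $x=k/R$.
2. Draw $M\sim\mathsf{Pois}(r/x)$.
3. (*Full check.*) With probability $\delta$, accept at once. Otherwise flip $M$ coins, and accept if the number $Z$ of heads lies in $[(u+\gamma)r,(v-\gamma)r]$.

Repeat until a proposal is accepted, and return $\hat a=x/c$.

Suppose $Z$ is Poisson, or a sum of independent Bernoulli variables, with mean at most $vr$. Bernstein's inequality gives
$$\mathbb P(|Z-\mathbb EZ|\ge\gamma r)\le2e^{-\gamma^2r/(3v)}\le\delta^2.\tag{3}$$

Call a round *typical* if $|Mx/r-1|\le\gamma/v$, a condition the algorithm can observe. Call it *good* if also $|x/a-1|\le\gamma/v$. Since $k\gamma^2\ge(\ln L)^3$ and $a\le1$, Chernoff bounds for $R$ and then $M$ show that a round is good except with negligible probability, uniformly in $P$.

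Put $y_-=(u+3\gamma)x$ and $y_+=(v-3\gamma)x$. In a typical round,
$$y\in[y_-,y_+]\ \Longrightarrow\ My\in[(u+2\gamma)r,(v-2\gamma)r].\tag{4}$$
In a good round,
$$y_-/a\in[u+2\gamma,u+4\gamma],\qquad y_+/a\in[v-4\gamma,v-2\gamma].\tag{5}$$

**Lemma 1.** *The output is a USRE $(\varepsilon,\delta)$-ras, and $\hat a/a\to1/c$ in probability. Each round accepts with a probability $q$ that does not depend on $P$, and $1-q$ is negligible.*

*Proof.* The ratio $t=a/x$ is $\mathsf{Gamma}(k,k)$, with density $g$ say. Given $t$, thinning gives $Z\sim\mathsf{Pois}(rt)$. So the proposal is accepted with probability
$$\varphi(t)=\delta+(1-\delta)\,\mathbb P\big((u+\gamma)r\le\mathsf{Pois}(rt)\le(v-\gamma)r\big).$$
The accepted $t$ has density $g\varphi/q$, where $q=\int g\varphi$. This does not involve $P$, and $\hat a/a=1/(ct)$.

By (3), $\varphi\ge1-\delta^2$ on $[u+2\gamma,v-2\gamma]$. Hence $1-q$ is negligible and the accepted $t$ tends to 1. By (3) and stochastic monotonicity of the Poisson family, $\varphi\le2\delta$ outside $[u,v]$. The failure probability is therefore at most $(2\delta/q)\int_{[u,v]^c}g<\delta$. □

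To shorten the check, condition on $x$, $M$, and the past. Let $G$ be a statistic of the next $N$ observations with two properties. Given $G$, the law of these observations does not depend on $P$. Also, given $G$, they are independent of the later data.

A *quick test* is a stopping rule that may declare a pass within these $N$ observations. Define
$$\alpha_0(G)=\mathbb P(\text{quick test passes}\mid G),\qquad\beta(G)=\mathbb P(\text{full check accepts by time }N\mid G),$$
and $\alpha=(1-\delta)\alpha_0$. All three can be computed without knowing $P$. The *modified check* is as follows.

* (i) With probability $1-\delta$, run the quick test, and accept as soon as it passes.
* (ii) If (i) did not accept, read all $N$ observations and accept with probability $(\beta-\alpha)/(1-\alpha)$.
* (iii) If (ii) did not accept, simulate the full check up to time $N$ from its conditional law given $G$ and given that it has not accepted. If this run is unfinished, continue it on the later data. Adopt its decision.

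Conditioning on counts to make a simulation exact is an idea from the Bernoulli factory literature [15, 19].

**Lemma 2.** *Suppose that for every value of $G$,*
$$\alpha_0(G)\le\delta\quad\text{or}\quad\beta(G)\ge1-\delta.\tag{6}$$
*Then the modified check is well defined and, under every $P$, accepts with the same probability as the full check.*

*Proof.* Always $\beta\ge\delta$ and $\alpha\le1-\delta$, so either case of (6) gives $\alpha\le\beta$. Given $G$, steps (i) and (ii) together accept with probability $\alpha+(\beta-\alpha)=\beta$.

Thus (iii) is reached with conditional probability $1-\beta$. On that event, $G$ and the simulated run have the same joint subprobability law as $G$ and a true run that has not accepted by time $N$. The later data depend on the first $N$ observations only through $G$, so the continuations have the same law too. □

Lemma 1 therefore remains true if the modified check replaces the full check for any chosen values of $(x,M)$ at which (6) holds.

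**Lemma 3.** *Suppose the modified check is used in every good round. Suppose that, for a constant $C_0$, always $N\le L^{C_0}M$, and that from any history a coin is finished within $C_0$ more observations on average. Suppose that in a good round, whatever the past, the quick test passes within $n_0=O(L/a)$ observations except with negligible probability. Then $\mathbb ET\le n_0+O(\gamma L/a)$.*

*Proof.* The proposal costs at most $C_0k/a$ on average. Let $\mathcal E$ be the event that the check is not ended by step (i) within $n_0$ observations. It has negligible probability. On $\mathcal E$, the check has conditional mean cost at most $(L^{C_0}+C_0)M$.

Now $\mathbb EM^2=\mathbb E[rt/a+(rt/a)^2]\le3r^2/a^2$. By the Cauchy–Schwarz inequality, $\mathcal E$ contributes a negligible multiple of $1/a$ to the cost of a round. The expected number of rounds is $1/q$, and $1-q$ is negligible. □

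### 2.1 Bounded data

For a level $y\in(0,1)$, there is a *lower side*, with $Y=X-y$ and $0\le\lambda\le1/y$, and an *upper side*, with $Y=y-X$ and $0\le\lambda\le1/(1-y)$. Call these values of $\lambda$ admissible. They make $1+\lambda Y\ge0$.

Let $\kappa(y)$ be the infimum of $D(P\|Q)$ over $a(Q)\le y$ when $y<a$, and over $a(Q)\ge y$ when $y>a$. Honda and Takemura [10] proved that for $y\in(0,1)$,
$$\kappa(y)=\max_{\lambda\text{ admissible}}\mathbb E\ln(1+\lambda Y),\tag{7}$$
using the upper side if $y>a$. Reflection gives the lower side for $y<a$.

On each side of $a$, $\kappa$ is monotone and convex, and it is finite inside $(0,1)$. Passing from $X$ to $\mathbb 1(U\le X)$ shows that $\kappa(y)\ge\operatorname{kl}(a,y)$, with equality for Bernoulli $P$. In particular $\kappa(y)\to\infty$ as $y\uparrow1$ when $a<1$. It follows that for $u<1<v$,
$$K(P;u,v)=\min\{\kappa(ua),\kappa(va)\},$$
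and that this is positive, finite, and continuous in $(u,v)$.

**Lemma 4.** *For $s>0$, $s\neq1$, the ratio $\operatorname{kl}(a,sa)/(a\iota(s))$ is at least 1 and is nondecreasing in $s$. For $s<1$ it exceeds $1/(1-sa)$. For fixed $s$ it tends to 1 as $a\to0$.*

*Proof.* When $sa<1$, differentiation in $s$ shows that
$$\operatorname{kl}(a,sa)=a\int_1^s\frac{t-1}{t}\,\frac{dt}{1-at},\qquad\iota(s)=\int_1^s\frac{t-1}{t}\,dt .$$
So the ratio is the average of the increasing function $1/(1-at)$ between $s$ and 1, with weight $|t-1|/t$. When $sa\ge1$ the ratio is infinite. □

The quick test uses betting products and a mixture bound, in the manner of [1, 20]. It is used in every typical round. Take $N=M$, let $G$ be the unordered sample, and set $\Lambda=L+6\ln L$.

The test has a lower side at $y_-$, defined in the same way if $y_-\ge1$. It has an upper side at $y_+$, omitted if $y_+\ge1$. A side is *certified* at time $n$ if some admissible $\lambda\ge1/L$ has
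$$\sum_{i\le n}\ln(1+\lambda Y_i)\ge\Lambda+3\ln(1+\lambda).$$
Inspect the data at those times $j\lceil1/x\rceil$, $1\le j\le L^2$, that do not exceed $M$. Pass at the first of these at which every side present is certified.

**Lemma 5.** *This test satisfies (6).*

*Proof.* Let $\bar X$ be the mean of the $M$ observations. Given $G$, the count $Z$ is a sum of independent Bernoulli variables with mean $M\bar X$. If $\bar X\in[y_-,y_+]$, then (3) and (4) give $\beta\ge1-\delta$.

Otherwise some side that is present has $\bar Y\le0$. Given $G$, the first $n$ observations are drawn without replacement. Maclaurin's inequality gives $\mathbb E[\prod_{i\le n}(1+\lambda Y_i)\mid G]\le(1+\lambda\bar Y)^n\le1$. Hence the integral over admissible $\lambda$,
$$V_n=\int\prod_{i\le n}(1+\lambda Y_i)\,\frac{d\lambda}{(1+\lambda)^2},$$
has conditional mean at most 1.

Suppose $\lambda$ certifies this side at time $n$. Put $B=\ln(1+\lambda)$ and $H=\Lambda+3B$, so that $H\le\Lambda e^B$. The logarithm of the product is concave and vanishes at 0, so the product at $s\lambda$ is at least $e^{sH}$ for $0\le s\le1$. Therefore
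$$V_n\ge\lambda e^{-2B}\,\frac{e^H-1}{H}\ge\frac{e^\Lambda}{2L\Lambda}.$$
Markov's inequality and a union bound give $\alpha_0\le2L^3\Lambda e^{-\Lambda}\le\delta$. □

**Lemma 6.** *Let $K'=K(P;u+4\gamma,v-4\gamma)$. In a good round the test passes within $L/K'+C\gamma L/a$ observations, except with probability at most $2e^{-\gamma^2L}$. Here $C$ depends only on $\varepsilon$ and $c$.*

*Proof.* Consider a side that is present, with level $y$. Let $\lambda$ attain (7), and put
$$W=\ln(1+\lambda Y),\quad B=\ln(1+\lambda),\quad\kappa=\mathbb EW,\quad\Delta=\mathbb EY.$$
Then $W\le B$. By (5) and Lemma 4, $\kappa\ge K'\ge a/C$ and $a/C\le\Delta\le Ca$. Since $\kappa\le\lambda\Delta$, it follows that $\lambda\ge1/L$.

The left derivative at the maximum in (7) is nonnegative. By monotone convergence it equals $\mathbb E[Y/(1+\lambda Y)]$, so
$$\mathbb Ee^{-W}\le1.\tag{8}$$

The first task is to bound $B$. For $z>-1$,
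$$\ln(1+z)=\frac z{1+z}+\frac{z^2}{1+z}\int_0^1\frac{1-s}{1+sz}\,ds .$$
For $z\le\lambda$, the integral is at least its value at $\lambda$. By Chebyshev's integral inequality, that value is at least $\rho=B/(2\lambda)\le1/2$. Taking $z=\lambda Y$ gives $W\ge(1-\rho)(1-e^{-W})+\rho\lambda Y$. With (8), this yields $\kappa\ge B\Delta/2$, and so
$$(1+B)/\kappa\le C/a.\tag{9}$$

Next let $\psi(w)=e^{-w}-1+w$. For $0<\theta\le1$ and $w\le B$,
$$\psi(\theta w)\le\theta^2(1+B)\psi(w).$$
For $w\le0$ this follows from the power series. For $w>0$ it follows from $w^2/(2+w)\le\psi(w)\le w^2/2$.

By (8), $\mathbb E\psi(W)\le\kappa$. With $\theta=\gamma/(1+B)$, then, $\mathbb Ee^{-\theta W}\le1-\theta\kappa(1-\gamma)$. Hence the side is uncertified at time $n$ with probability at most
$$\exp\{\theta(\Lambda+3B)-n\theta\kappa(1-\gamma)\}.$$
This is at most $e^{-\gamma^2L}$ once $n\kappa(1-\gamma)\ge\Lambda+3B+\gamma L(1+B)$. By (9), that holds for all $n\ge L/K'+C\gamma L/a$, a threshold that is $O(L/a)$.

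The inspection times are at most $3/a$ apart and extend past $L^2/(Ca)$. Apply the bound to each side at the first inspection time after the threshold. □

*Proof of Theorem 2.* Lemmas 1, 2, and 5 give a USRE $(\varepsilon,\delta)$-ras with $\hat a/a\to1/c$. Lemmas 3 and 6, with $C_0=1$, give (1), and every constant used is independent of $P$. Continuity of $K$ gives $\limsup\mathbb ET/L\le1/K_c(P)$. The matching lower bound is Theorem 3(a), proved independently below.

For $c=c_*$, Lemma 4 gives
$$K'\ge\frac{\operatorname{kl}(a,u_*a)}{I}\min\{\iota(u_*+4\gamma),\iota(v_*-4\gamma)\}\ge(1-C\gamma)\operatorname{kl}(a,u_*a).$$
It also gives $\operatorname{kl}(a,u_*a)>aI/(1-u_*a)$. Together these prove (2).

Finally, read each geometric draw as a run of tails followed by a head. This produces a $\mathsf{Bern}(a)$ stream. By Wald's identity, reading $T$ of its terms uses at most $1+a\,\mathbb ET$ geometric draws on average. □

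### 2.2 Comparison to other USRE estimates

The lower bound uses the change of measure familiar from sequential testing [3, 6]. What USRE adds is that a single limit $\nu$ must serve for every $P$.

*Proof of Theorem 3.* (a) The laws of $\hat a_j/a$ are tight, and all their limits are supported on $[1-\varepsilon,1+\varepsilon]$. Fix $P$. Pass to a subsequence that attains the liminf and along which $(\hat a_j/a,T_j/L_j)$ converges in distribution, in $\mathbb R\times[0,\infty]$, to $(S,\tau)$.

Take $Q$ with $D=D(P\|Q)<\infty$, and positive $w,w'$ with $wD<w'<1$. Define the open set
$$\mathcal O_{Q,w}=\{(s,t):|sa/a(Q)-1|>\varepsilon,\ t<w\}.$$
The event $(\hat a_j/a,T_j/L_j)\in\mathcal O_{Q,w}$ is determined by the first $n=\lfloor wL_j\rfloor$ observations and the algorithm's random numbers. Under $Q$ it implies failure.

Let $\ell_n$ be the log likelihood ratio of $P$ to $Q$ for these observations. Under $P$, the event has probability at most
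$$\mathbb P(\ell_n>w'L_j)+e^{w'L_j}\delta_j .$$
This tends to zero, because $\ell_n/n\to D$ by the law of large numbers or the ergodic theorem.

By the portmanteau theorem, $(S,\tau)$ almost surely avoids $\mathcal O_{Q,w}$. The union of all these open sets is the union of countably many of them, so it is avoided as well. This says that $\tau\ge1/K_{1/S}(P)$ almost surely. Fatou's lemma finishes (a).

(b) Let $\nu$ be any subsequential limit. Apply (a) at $P=\mathsf{Bern}(a)$, or at $P=\mathsf{Geo}(a)$ using $D(\mathsf{Geo}(a)\|\mathsf{Geo}(y))=\operatorname{kl}(a,y)/a$. Either way,
$$\int\frac{a\,\nu(dc)}{\min\{\operatorname{kl}(a,ua),\operatorname{kl}(a,va)\}}\le\frac1I .$$
Let $a\to0$. Lemma 4 and Fatou's lemma give $\int\nu(dc)/\min\{\iota(u),\iota(v)\}\le1/I$.

As $c$ increases, $\iota(u)$ strictly increases and $\iota(v)$ strictly decreases. So the minimum is below $I$ unless $c=c_*$. Hence every subsequential limit is the point mass at $c_*$, and (a) gives the claim at every $P$.

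(c) Here $D(\mathsf{Pois}(a)\|\mathsf{Pois}(sa))=a\iota(s)$ and $D(\mathsf{Exp}(a)\|\mathsf{Exp}(sa))=\iota(s)$. For every $c$, then, $K_c$ is at most $aI$ and $I$ respectively. Now apply (a) along subsequences. □

## 3 Applications

This section proves Theorem 4. By Lemmas 1–3, each model needs coins and a quick test that satisfies (6) and, in good rounds, passes by time $L/K_c(P)+O(\gamma L)$ except with negligible probability.

In both models the modified check is used in typical rounds with $x\ge1/L$. In such rounds $1\le M\le2L^4$. For fixed $P$ and large $L$, they include all good rounds.

### 3.1 Markov chain integration

Coins come from the Markov chain tree theorem, following Lovász and Winkler [16]. The theorem says that $\pi_j$ is proportional to the sum, over spanning trees directed toward $j$, of the product of the transition probabilities on the tree.

Choose a uniform root $j$. For each $i\ne j$ in turn, wait until the chain is at $i$ and record its next step as an arrow. If the arrows form a spanning tree directed toward $j$, return $\mathbb 1(j\in A)$. Otherwise try again with a new root. By the strong Markov property, the arrows are independent draws from the rows of $P$, whatever the past. So the successful root has law $\pi$, and the output is a coin.

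Call a transition matrix *$L$-connected* if its entries of size at least $1/L$ form a strongly connected graph. For such a matrix, at most $2d^2$ steps along this graph suffice to finish the current attempt and make a successful one. So from any history, a coin is finished within $2d^2$ steps with probability at least $L^{-2d^2}$. Replacing $1/L$ by the least positive entry of $P$ bounds the mean time per coin, as Lemma 3 requires.

Set
$$N=2d^2M\lceil2L^{2d^2+1}\rceil,\qquad F=(N+1)^{d^2+d},\qquad\Lambda=L+2\ln F .$$
Both $N$ and $F$ are bounded by powers of $L$. Under an $L$-connected matrix, $M$ coins are unfinished at time $N$ with probability at most $M\delta^2$.

Let $G$ be the table of transition counts $n_{ij}$ for the next $N$ steps, with row sums $n_i$. Together with the current state, it determines the final state. Given $G$, the path is uniform among those with these counts. Thus $G$ has the two required properties.

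Let $\hat Q_{ij}=n_{ij}/n_i$, choosing any probability row where $n_i=0$. Under $\hat Q$, the observed table has probability at least $1/F$ (see [4]). Indeed, Whittle's formula [21] gives at least $\prod_{i:n_i>0}[(n_i-1)!/\prod_jn_{ij}!]$ paths with these counts, and a multinomial count vector has probability at least $(n_i+1)^{-d}$ under its own frequencies. So for any event $\mathcal E$ determined by these steps and the algorithm's random numbers,
$$\mathbb P(\mathcal E\mid G)\le F\,\mathbb P_{\hat Q}(\mathcal E).\tag{10}$$

Let $\mathcal C$ be the set of $L$-connected $Q$ with $a(Q)\in[y_-,y_+]$. Using the counts at time $n$, put
$$\ell_n(Q)=\sum_{i,j}n_{ij}\ln\frac{n_{ij}}{n_iQ_{ij}} .$$
The quick test passes at the first $n\le N$ at which $\ell_n(Q)\ge\Lambda$ for every transition matrix $Q\notin\mathcal C$, irreducible or not.

**Lemma 7.** *This test satisfies (6). For fixed $P$, in a good round it passes by time $L/K_c(P)+O(\gamma L)$ except with negligible probability.*

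*Proof.* Under any $Q$, a table at time $n$ has probability at most $e^{-\ell_n(Q)}$. There are at most $F$ tables with $n\le N$. So if $\hat Q\notin\mathcal C$, (10) gives $\alpha_0\le F^2e^{-\Lambda}=\delta$. If $\hat Q\in\mathcal C$, then (3), (4), and (10) give $1-\beta\le F(M+1)\delta^2\le\delta$. How large $L$ must be for this depends only on $\varepsilon$, $c$, and $d$.

Now fix $P$ and write $K=K_c(P)$. Given an irreducible $Q$, alter it so that at each state of $A$ the chain holds with probability $s$ and otherwise moves by $Q$. This multiplies the stationary odds of $A$ by $1/(1-s)$. It increases $D(P\|Q)$ by at most $-\ln(1-s)$. Holding on the complement of $A$ divides the odds by the same factor. Applying this to $P$ itself shows that $K<\infty$.

On the set $\mathcal K=\{Q:D(P\|Q)\le K+1\}$, each $Q_{ij}$ with $P_{ij}>0$ is bounded away from zero. So $\mathcal K$ is a compact set of irreducible matrices, all $L$-connected for large $L$. On it, $a(Q)$ is continuous and bounded away from 0 and 1. Also $D(P\|Q)$ is continuous there and vanishes only at $Q=P$. Hence $K>0$.

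In a good round, (5) shows that any $Q\in\mathcal K\setminus\mathcal C$ has $a(Q)\notin[(u+4\gamma)a,(v-4\gamma)a]$. Holding with $s=O(\gamma)$ then moves $a(Q)$ outside $[ua,va]$. Therefore
$$D(P\|Q)\ge K-O(\gamma)\qquad\text{for all }Q\notin\mathcal C.\tag{11}$$

Take $n$ of order $L$. Solving the Poisson equation writes $n_{ij}-n\pi_iP_{ij}$ as a martingale with bounded increments plus a bounded term. By Azuma's inequality, from any start and except with negligible probability,
$$|n_{ij}/n-\pi_iP_{ij}|\le\gamma\,\pi_iP_{ij}\qquad\text{for all }i,j.$$
Since every $-\ln Q_{ij}$ is nonnegative, this implies $\ell_n(Q)/n\ge(1-\gamma)D(P\|Q)-O(\gamma)$, uniformly in $Q$. As $\Lambda=L+O(\ln L)$, (11) shows that the test passes by time $\lceil L/K+C\gamma L\rceil\le N$. □

### 3.2 TPA integration

In [7], $\mu$ is estimated first and the result is exponentiated, which loses the USRE property. The property can be kept by applying Theorem 1 to the coins $\mathbb 1(X_i=0)$, but the rate per Poisson draw is then only $e^{-\mu}I$. Here those coins drive the proposal and the full check, while the quick test uses the whole counts.

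Let $h(z,m)=z\ln(z/m)-z+m=D(\mathsf{Pois}(z)\|\mathsf{Pois}(m))$. Then
$$K=K_c(P)=\min\{h(\mu,\mu-\ln u),\ h(\mu,\mu-\ln v)\},$$
where the second term is omitted if $\mu\le\ln v$.

Take $N=M$, $S_n=X_1+\dots+X_n$, $G=S_M$, and $\Lambda=L+\ln(2M)$. Let $\mathcal C=\{m\ge0:e^{-m}\in[y_-,y_+]\}$. The quick test passes at the first $n\le M$ with $n\,h(S_n/n,m)\ge\Lambda$ for all $m\ge0$ outside $\mathcal C$.

**Lemma 8.** *This test satisfies (6). For fixed $\mu$, in a good round it passes by time $L/K+O(\gamma L)$ except with negligible probability.*

*Proof.* Put $\hat\mu=G/M$. Given $G$, $S_n$ is binomial with parameters $G$ and $n/M$. Its moment generating function is at most that of $\mathsf{Pois}(n\hat\mu)$. Chernoff's bound gives $\mathbb P(n\,h(S_n/n,\hat\mu)\ge\Lambda\mid G)\le2e^{-\Lambda}$. So if $\hat\mu\notin\mathcal C$, then $\alpha_0\le2Me^{-\Lambda}=\delta$.

If $\hat\mu\in\mathcal C$, then $G\le2L^4\ln(L/u)$. By Stirling's bound, the observed total has probability at least $1/(e\sqrt{G+1})$ when the Poisson mean is $\hat\mu$. Conditioning as in (10), and using (3) and (4), gives $1-\beta\le e\sqrt{G+1}\,\delta^2\le\delta$.

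For the speed, take $n$ of order $L$. Except with negligible probability, $z=S_n/n$ is within $\gamma$ of $\mu$. By (5), each $m\notin\mathcal C$ is above $\mu-\ln(u+4\gamma)$ or below $\mu-\ln(v-4\gamma)$.

The function $h(z,m)$ is smooth on $(0,\infty)^2$ and increases as $m$ moves away from $z$. It also tends to infinity as $m\downarrow0$, uniformly for $z$ near $\mu$. Hence $h(z,m)\ge K-O(\gamma)$ for all $m\notin\mathcal C$, and the test passes by time $\lceil L/K+C\gamma L\rceil\le M$. □

Lemmas 1–3, 7, and 8 prove Theorem 4. For $c=c_*$ and fixed $\mu$, the TPA rate $K$ is asymptotic to $\varepsilon^2/(2\mu)$ as $\varepsilon\to0$. The factor $e^\mu$ is thus removed from the leading term of the cost, though it remains in the $O(\gamma L)$ term.
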